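# A Nearly Optimal Active Set Method for Convex Minimax Problems with Very Many Component Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many component evaluations a randomized method needs to minimize the maximum of very many convex functions. The $q$ components are convex and 1-Lipschitz on $\mathbb R^n$, their maximum has a minimizer in the unit ball, and only evaluations are counted. When $q$ exceeds a fixed polynomial in $n$ and $\ln(1/\varepsilon)$, the cost of accuracy $\varepsilon$ is of order
$$q\,\min\big\{n,\ \sqrt n\,\ln(1+\varepsilon^{-2/3}/\sqrt n)\big\},$$
up to a factor $\ln q$ from below and $\ln^2 n$ from above. Thus the square-root dependence on the dimension known from interior point methods is attained for black-box components, and it is nearly optimal. The method smooths the maximum of a random sample of components and identifies a small active set by random probing. The lower bound holds even for infinitely differentiable components whose derivatives of all orders are available.

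## 1. Introduction

We study the finite minimax problem
$$F^*=\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{j\in Q}f_j(x),\qquad Q=\{1,\dots,q\},\tag{1}$$
with $q$ much larger than $n$. This situation is typical of Chebyshev approximation, discretized semi-infinite programs, and worst-case learning.

Smoothing methods replace $F$ by a differentiable function, and active set strategies restrict its derivatives to a part of the components ([1–3]). In [1], Zhou and Yang used the function
$$c\alpha+\frac t2\sum_{j\in Q}\Big(1+\frac{f_j(x)-c\alpha}{t}\Big)_+^2,$$
whose active set is $\{j: f_j(x)-c\alpha+t>0\}$. They solved test problems with a few variables and up to $10^7$ components. Such strategies save gradients and Hessians, but selecting the active set still requires all $q$ values at a point. We call this operation a *sweep*. The question left is how many sweeps, or more generally how many component evaluations, any method must make.

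For convex components, cutting plane methods need $O(n\ln(1/\varepsilon))$ sweeps ([4]). In [5], a sampling method was introduced that needs $O(n)$ sweeps regardless of the accuracy; see [6] for a streaming version. In [7], the dimension-free bound $\widetilde O(q\varepsilon^{-2/3}+\varepsilon^{-8/3})$ was proved, and $\Omega(q\varepsilon^{-2/3})$ evaluations were shown to be necessary in sufficiently high dimension. Smooth components and sampled subgradient methods were treated further in [8, 9]. For explicit linear constraints, $\widetilde O(\sqrt n\ln(1/\varepsilon))$ interior point iterations suffice ([10]). For black-box components, however, the bounds of [4, 5, 7] are all of order at least $n$ sweeps once $\varepsilon\le n^{-3/2}$, and we know of no better published bound in that range.

Throughout, $n\ge2$, $q\ge2$, $0<\varepsilon\le1/2$, and
$$L=\ln(n/\varepsilon),\qquad \Psi(\nu,\varepsilon)=\min\big\{\nu,\ \sqrt\nu\,\ln(1+\varepsilon^{-2/3}/\sqrt\nu)\big\}.$$
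The letters $c,C$ denote positive absolute constants. Under Assumptions 1 and 2 below, we prove two results.

* A randomized active set method needs only $O(\sqrt n\,L\ln(nL))$ sweeps and $O(q)+(nL)^C$ further evaluations. The number of subgradients it requests is bounded independently of $q$ (Theorem 1).
* For $q\ge n$, every randomized method needs at least $c\,q\,\Psi(n/(1024\ln q),\varepsilon)$ evaluations, whether or not it works in sweeps (Theorem 3).

Together with two simpler methods for low and very high accuracy, these results determine the complexity up to logarithmic factors whenever $q\ge(nL)^C$ (Corollary 1). Unlike [1], we assume convexity.

Several ideas are borrowed. Our smoothing function is the conjugate of the entropic barrier ([11, 12]), whose connection with simulated annealing ([13]) was found in [14]. Following a barrier path while keeping a nonsmooth term exact is the proximal path-following idea of [15]. Using a sample to limit the number of violated constraints comes from [5]. The new step is to build the barrier from the sample alone, and to use the associated distribution to detect the unsampled components that matter at the next iterate. The lower bound combines a chain hidden in random components, as in [7], with a variant of the wall function of [16].

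We now collect the hypotheses and the known results on which the proofs rest.

*Assumption 1.* Each $f_j:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz in the Euclidean norm.

*Assumption 2.* $F$ has a minimizer $x^*$ in the closed unit ball $B$.

**Definition 1.** An *evaluation* at $(j,x)$ returns $f_j(x)$ and, on request, a subgradient determined by $(j,x)$. An *$\varepsilon$-solution* is a point with $F(x)\le F^*+\varepsilon$. We write $N(q,n,\varepsilon)$ for the least $N$ such that some randomized method with at most $N$ evaluations returns an $\varepsilon$-solution with probability at least $2/3$ on every problem satisfying Assumptions 1 and 2.

**Lemma 1** (see [17, Section 5]). *Let $Y$ be a real random variable with a log-concave density, mean 0 and variance 1. Then $\mathbb P(Y\ge0)\ge1/e$, the density is at most 1, and $\mathbb EY^4\le C$.*

For a convex body $D\subset\mathbb R^d$ and $\theta\in\mathbb R^d$, let $\mu_\theta$ be the probability distribution on $D$ with density proportional to $e^{-\langle\theta,z\rangle}$. Its one-dimensional marginals are log-concave. Denote its mean by $m(\theta)$ and its covariance by $\Sigma(\theta)$, and put
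$$\|h\|_\theta=(h^T\Sigma(\theta)h)^{1/2},\qquad \|u\|_\theta^*=(u^T\Sigma(\theta)^{-1}u)^{1/2}.$$

**Lemma 2** (see [11–13, 18]). *For every $\theta$:*

*(i) $\|\theta\|_\theta\le\sqrt d$.*

*(ii) $\langle\theta,m(\theta)-u\rangle\le d$ for all $u\in D$.*

*(iii) If $r=\|\theta'-\theta\|_\theta<1$, then $(1-r)^2\Sigma(\theta)\preceq\Sigma(\theta')\preceq(1-r)^{-2}\Sigma(\theta)$ and*
$$\|m(\theta')-m(\theta)+\Sigma(\theta)(\theta'-\theta)\|_\theta^*\le\frac{r^2}{1-r}.$$

Part (i) is the bound on the barrier parameter in [12], and (ii) is from [13]. Part (iii) is the standard consequence ([18, Section 4.1]) of the self-concordance of $\theta\mapsto\ln\int_De^{-\langle\theta,z\rangle}dz$, proved in [11].

In the next two lemmas, $D$ lies between two given concentric balls whose radii have ratio at most 4.

**Lemma 3** (see [13, 19]). *Suppose that the inner ball has radius 1. Given $\theta$ and $\zeta\in(0,1)$, one can generate a point whose law is within total variation distance $\zeta$ of $\mu_\theta$. The number of membership tests for $D$ is polynomial in $d$, $\ln(2+\|\theta\|)$ and $1/\zeta$.*

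**Lemma 4** (ellipsoid method, see [20, Theorem 2.4]). *Let $d\ge2$, and let $\psi$ be convex with $\max_D\psi-\min_D\psi\le\Omega$. A point of $D$ that minimizes $\psi$ to accuracy $\delta$ can be found in $O(d^2\ln(2+\Omega/\delta))$ steps. Each step uses one separation test for $D$ and at most one value and subgradient of $\psi$.*

## 2. A Sampled Smoothing Function for the Maximum Function

For $A\subseteq Q$, write $F_A=\max_{j\in A}f_j$, with $F_\varnothing=-\infty$. Given a positive integer $b$, form a *reference set* $S$ by drawing $\lceil q/b\rceil$ independent uniform indices from $Q$. A *reference call* at $x$ returns the smallest $j\in S$ with $f_j(x)=F_S(x)$, and hence also the value $F_S(x)$. Let
$$V(x)=\{j\in Q: f_j(x)>F_S(x)\},\qquad M=\lceil b(b\ln q+5)\rceil .$$

**Lemma 5.** *Suppose that a method uses $S$ only through at most $b$ reference calls. With probability at least $0.99$, $|V(x)|<M$ at every point $x$ where a call is made.*

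*Proof.* We may assume $M\le q$. Fix the problem and all random choices other than $S$. Each call point is determined by the previous answers, and each answer takes at most $q$ values. Hence all call points belong to a set of at most $q^b$ points that does not depend on $S$.

At such a point, $|V(x)|\ge M$ implies that $S$ misses the $M$ indices with the largest values $f_j(x)$, with ties broken in a fixed way. This has probability at most $(1-M/q)^{q/b}\le e^{-M/b}\le e^{-5}q^{-b}$. A union bound completes the proof. □

All our methods use active sets contained in the union of these sets $V(x)$, and they evaluate active components at no more than $b$ points. They stop with an arbitrary output if an active set has more than $bM$ elements. By Lemma 5, this has probability at most $0.01$. Apart from sweeps, and allowing for $b$ subgradient requests, their number of evaluations is therefore at most
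$$b\lceil q/b\rceil+b^2M+b=O(q+b^4\ln q)=O(q+b^8).\tag{2}$$

After one sweep at the origin, we may subtract a constant and assume $F(0)=0$, so that $|F|\le1$ on $B$. Put $d=n+1$, write $z=(x,\alpha)\in\mathbb R^d$, let $e_d$ be the last coordinate vector, and define
$$K_A=\{(x,\alpha)\in B\times[-1,3]: F_A(x)\le\alpha\},\qquad K=K_Q .$$
Each $K_A$ contains $K$, has diameter less than 5, and lies between the balls of radii 1 and 4 about $(0,2)$. Moreover, $F^*=\min_K\langle e_d,z\rangle$.

Our smoothing function is
$$\Lambda(\theta)=\ln\int_{K_S}e^{-\langle\theta,z\rangle}\,dz .$$
It is a continuous analogue of the aggregate function, and it involves only the reference components. From now on, $\mu_\theta$, $m=-\nabla\Lambda$ and $\Sigma=\nabla^2\Lambda$ refer to $D=K_S$. A membership test for $K_S$ costs at most one reference call. The other components enter as exact constraints in the following definition.

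**Definition 2.** Let $\beta=1/200$ and $t>0$. The pair $(t,\theta)$ is *centered*, with *witness* $z\in K$, if there is $g\in\mathbb R^d$ such that
$$\langle te_d-g,u-z\rangle\ge0\quad\text{for all }u\in K,\tag{3}$$
$$\|z-m(\theta)\|_\theta^*\le\beta,\qquad\|g-\theta\|_\theta\le\beta.\tag{4}$$

The vectors $z$ and $g$ are used only in the analysis.

**Lemma 6.** *The pair $(\beta/2,0)$ is centered.*

*Proof.* Over each $x\in B$, the section of $K_S$ is an interval $[a(x),3]$ with $a(x)\ge-1$. Thus the last coordinate of the centroid $m(0)$ is at least 1, which gives $m(0)\in K$. Take $z=m(0)$ and $g=(\beta/2)e_d$. Then (3) is trivial, and (4) holds because the variance of $\alpha\in[-1,3]$ is at most 4. □

**Lemma 7.** *If $(t,\theta)$ is centered with witness $z=(x,\alpha)$, then*

*(i) $F(x)\le F^*+2d/t$;*

*(ii) $\|\theta\|\le C(d+t)$ and $\|\Sigma(\theta)^{-1}\|\le C(d+t)^2$.*

*Proof.* By (4) and Lemma 2, $\|g\|_\theta\le\sqrt d+\beta$ and $\|z-m(g)\|_\theta^*\le3\beta$. For $u\in K$, (3) and Lemma 2(ii) give
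$$t\langle e_d,z-u\rangle\le\langle g,z-u\rangle\le\langle g,m(g)-u\rangle+3\beta(\sqrt d+\beta)\le2d.\tag{5}$$
Taking $u=(x^*,F^*)$ and using $F(x)\le\alpha$ proves (i).

By (5), $-4t\le\langle g,z-u\rangle\le2d$ on $K$. Since $K$ contains a unit ball, $\|g\|\le d+2t$.

Let $h$ be a unit vector, and choose $u\in K$ with $|\langle h,u-m(g)\rangle|\ge1$. Put $\rho=1/(2d+5\|g\|)$, and let $Z$ have law $\mu_g$. Restrict the integral defining the variance to $(1-\rho)K_S+\rho u\subseteq K_S$ and change variables. This gives
$$h^T\Sigma(g)h\ge(1-\rho)^de^{-5\rho\|g\|}\,\mathbb E\langle h,(1-\rho)Z+\rho u-m(g)\rangle^2\ge\frac{\rho^2}{2e},$$
where the last step uses Jensen's inequality. Since $\Sigma(\theta)\succeq(1-\beta)^2\Sigma(g)$, the bound on $\Sigma(\theta)^{-1}$ follows. Finally, $\|\theta\|\le\|g\|+\beta\|\Sigma(\theta)^{-1}\|^{1/2}$. □

A point drawn from $\mu_\theta$ lies in $K_S$, so Lemma 5 limits the number of components it violates. The next lemma shows that it nevertheless has a good chance of violating any given component that is tight near the mean.

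**Lemma 8.** *Suppose that $\bar z=(\bar x,\bar\alpha)$ satisfies $\|\bar z-m(\theta)\|_\theta^*\le1/10$ and $f_j(\bar x)=\bar\alpha$. If $Z=(X,\alpha)$ has law $\mu_\theta$, then $\mathbb P(f_j(X)>\alpha)\ge1/4$.*

*Proof.* Take $\xi\in\partial f_j(\bar x)$ and $h=(\xi,-1)$. By convexity, $f_j(X)-\alpha\ge\langle h,Z-\bar z\rangle$. The right side is positive whenever $Y=\langle h,Z-m(\theta)\rangle/\|h\|_\theta$ exceeds $1/10$. By Lemma 1, this has probability at least $1/e-1/10>1/4$. □

## 3. An Active Set Path-Following Method and Its Complexity

The method increases $t$ geometrically while keeping $(t,\theta)$ centered. Each step minimizes a quadratic model over $K$. The minimizer stays close to $m(\theta)$, so a few random sweeps find the components that determine it.

**Algorithm 1.** An active set path-following algorithm.

*Data.* Put $\gamma=\beta/\sqrt d$. Let $I$ be the least integer with $(\beta/2)(1+\gamma)^I\ge4d/\varepsilon$, and let $p=\lceil4\ln(100dI)\rceil$. The budget $b$ and the sampling accuracy are fixed in the proof of Theorem 1.

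*Step 0.* Sweep at the origin, normalize $F(0)=0$, and draw $S$. Set $t=\beta/2$ and $\theta=0$.

*Step 1 (form the model).* Using Lemma 3, draw $\lceil Cd^2I\rceil$ independent points from $\mu_\theta$. Let $\hat m$ be their mean and $H$ the inverse of their covariance matrix. Set $t^+=(1+\gamma)t$ and
$$\psi(u)=\langle t^+e_d-\theta,u\rangle+\tfrac12(u-\hat m)^TH(u-\hat m).$$

*Step 2 (select the active set).* Draw $p$ new independent points $(x^i,\alpha^i)$ from $\mu_\theta$. Sweep at each $x^i$, and set
$$A=\{j\in Q: f_j(x^i)>\alpha^i\text{ for some }i\}.$$

*Step 3 (solve the reduced problem).* Using Lemma 4, find $\hat z\in K_A$ with $\psi(\hat z)\le\min_{K_A}\psi+(\varepsilon\beta/6)^2$.

*Step 4 (update).* Set $\theta^+=\theta-H(\hat z-\hat m)$. If $I$ iterations have been completed, return the $x$-part of $\hat z$. Otherwise, replace $(t,\theta)$ by $(t^+,\theta^+)$ and go to Step 1.

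*Remark 1.* Subgradients are needed only in Step 3, where a separation test uses the subgradient of one violated component. Hessians are never needed.

We call the model *accurate* if
$$\|\hat m-m(\theta)\|_\theta^*\le\beta/4,\qquad0.99\,\Sigma(\theta)^{-1}\preceq H\preceq1.01\,\Sigma(\theta)^{-1}.\tag{6}$$

**Lemma 9.** *Suppose that $(t,\theta)$ is centered and that (6) holds. Let $z^+$ be the minimizer of $\psi$ over the full set $K$. Then:*

*(i) $\|z^+-m(\theta)\|_\theta^*\le5.4\beta$.*

*(ii) If the points in Step 2 have exactly the law $\mu_\theta$, then $z^+$ minimizes $\psi$ over $K_A$ with probability at least $1-1/(100I)$.*

*(iii) If $z^+$ minimizes $\psi$ over $K_A$, then $\|\hat z-z^+\|_\theta^*\le\varepsilon\beta/4$, and $(t^+,\theta^+)$ is centered with witness $z^+$.*

*Proof.* In (i) and (iii), we multiply points by $\Sigma(\theta)^{-1/2}$ and linear forms by $\Sigma(\theta)^{1/2}$. Both local norms at $\theta$ then become Euclidean, and $\|H-\mathrm{Id}\|\le0.01$. Write $m=m(\theta)$.

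(i) Let $z,g$ be as in Definition 2, and put
$$\bar g=(1+\gamma)g,\qquad g^+=\theta-H(z^+-\hat m).$$
By (3) and the optimality of $z^+$, for all $u\in K$,
$$\langle t^+e_d-\bar g,u-z\rangle\ge0,\qquad\langle t^+e_d-g^+,u-z^+\rangle\ge0.\tag{7}$$
Take $u=z^+$ in the first inequality and $u=z$ in the second, and add. This gives $\langle\bar g-g^+,z-z^+\rangle\ge0$, that is,
$$(z^+-z)^TH(z^+-z)\le\langle\bar g-\theta+H(z-\hat m),\,z-z^+\rangle .$$
By Lemma 2(i), $\|\bar g-\theta\|\le\beta+\gamma(\sqrt d+\beta)\le3\beta$. Also $\|z-\hat m\|\le1.25\beta$. Hence
$$\|z^+-z\|\le\frac{3+1.01\cdot1.25}{0.99}\,\beta\le4.4\beta,$$
and (i) follows from (4).

(ii) The point $(0,2)$ is strictly feasible, so $z^+=(x^+,\alpha^+)$ satisfies the Karush–Kuhn–Tucker conditions. By Carathéodory's theorem for cones, the multipliers of the components can be supported on a set $J$ with $|J|\le d$. Thus $f_j(x^+)=\alpha^+$ for $j\in J$, and $z^+$ minimizes $\psi$ over $K_J$.

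The set $J$ can be fixed before Step 2. By (i) and Lemma 8,
$$\mathbb P(J\not\subseteq A)\le d(3/4)^p\le1/(100I).$$
If $J\subseteq A$, then $K\subseteq K_A\subseteq K_J$, so $z^+$ minimizes $\psi$ over $K_A$.

(iii) Strong convexity gives $0.495\|\hat z-z^+\|^2\le(\varepsilon\beta/6)^2$, which proves the first claim. Put $w=\hat z-\hat m$. Then $\|w\|\le5.9\beta$ and
$$r=\|\theta^+-\theta\|=\|Hw\|\le6\beta=0.03.$$
We have the identity
$$m+Hw-z^+=(m-\hat m)+(H-\mathrm{Id})w+(\hat z-z^+).$$
Therefore Lemma 2(iii) yields
$$\|m(\theta^+)-z^+\|\le\frac{r^2}{1-r}+0.25\beta+0.06\beta+0.25\beta\le0.75\beta .$$
Moreover, $\|g^+-\theta^+\|=\|H(\hat z-z^+)\|\le0.26\beta$. Passing to the local norms at $\theta^+$ multiplies these bounds by at most $1/0.97$. Thus (4) holds for $z^+,g^+,\theta^+$, and (3) is the second inequality in (7). □

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Algorithm 1 returns an $\varepsilon$-solution with probability at least $0.9$. It uses $O(\sqrt n\,L\ln(nL))$ sweeps and $O(q)+(nL)^C$ other evaluations. It requests at most $(nL)^C$ subgradients, and the active sets it works with have at most $(nL)^C\ln q$ elements.*

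*Proof.* We have $I=O(\sqrt n\,L)$ and $p=O(\ln(nL))$, and there are at most $1+pI$ sweeps.

First suppose that sampling is exact. In isotropic coordinates, Lemma 1 gives $\mathbb E\|Z\|^4\le Cd^2$. With $s$ samples, the mean square error of the sample mean is $d/s$, and that of the second moment matrix is at most $Cd^2/s$ in the Frobenius norm. By Markov's inequality, (6) fails with conditional probability at most $1/(100I)$ if the constant in Step 1 is large enough.

By Lemmas 6 and 9, with probability at least $0.98$, all models are accurate and Lemma 9(iii) applies at every iteration. At the last one, Lemma 7(i) gives $F(x^+)\le F^*+\varepsilon/2$. Since $K_S$ has diameter less than 5,
$$\|\hat z-z^+\|\le5\|\hat z-z^+\|_\theta^*\le\varepsilon/2.$$
The output is then an $\varepsilon$-solution.

Now use the sampler of Lemma 3, with $1/\zeta$ equal to 100 times the total number of samples. This number is $(nL)^{O(1)}$. We can couple the samples successively with exact ones, so that they all agree except with probability $0.01$. Each generated point is also tested for membership in $K_S$.

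On a successful run, $t\le8d/\varepsilon$. By Lemma 7(ii) and (6), the quantities $\|\theta\|$, $\|H\|$ and $\max_{K_A}|\psi|$ are then at most $(n/\varepsilon)^{O(1)}$. By Lemmas 3 and 4, the total number of membership tests and ellipsoid steps is at most some $b=(nL)^{O(1)}$, independent of $q$. We use this $b$ in Step 0. The method is stopped if it would exceed this budget, if a generated point is not in $K_S$, or if a sample covariance is singular. None of these occurs on a successful run.

Finally, $\alpha^i\ge F_S(x^i)$ in Step 2, so $A\subseteq\bigcup_iV(x^i)$. Lemma 5 and (2) give the remaining bounds, at an additional failure probability of $0.01$. □

**Theorem 2.** *For the class defined by Assumptions 1 and 2,*
$$N(q,n,\varepsilon)\le C\,q\min\{\varepsilon^{-2/3},\ \sqrt n\,L\ln n,\ n\}+(nL)^C .$$

*Proof.* If the second term is the smallest, then $L=O(\sqrt n)$, so $\ln(nL)=O(\ln n)$ and Theorem 1 applies. The other two cases are Propositions A.1 and A.2 in the Appendix. □

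## 4. A Lower Bound for All Methods

In this section, an evaluation may return any information determined by $j$, $x$ and the restriction of $f_j$ to an arbitrarily small neighborhood of $x$. This includes derivatives of all orders.

The hard problem contains a chain of $T$ affine functions, each placed in a random component. A common convex function, the *wall*, covers each link until the preceding link has been found. Finding each link therefore requires a new search through the components.

Let $q\ge n$, and put
$$\nu=\frac n{1024\ln q},\qquad\eta=\nu^{-1/2},\qquad T=\lfloor\Psi(\nu,\varepsilon)/8\rfloor .$$
Until the proof of Theorem 3, assume $T\ge1$. Then $\eta\le1$, $\eta^2T\le1/8$, $T\le n/2\le q/2$, and $q\ge20$. The number $\sigma=4\eta T>0$ satisfies $\sigma e^\sigma<e^{2\sigma}-1\le\eta\varepsilon^{-2/3}$, so
$$4Te^{4\eta T}<\varepsilon^{-2/3}.\tag{8}$$

**Lemma 10.** *Let $a_0\ge0$ and $\kappa\ge0$. If real numbers $a_l$ satisfy $a_l\le a_{l-1}+\eta^2\sum_{i=0}^{l-1}a_i+\kappa$ for $l\ge1$, then $a_l\le(a_0+\kappa l)e^{2\eta l}$.*

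*Proof.* Let $b_l=\max\{0,a_l,\eta\sum_{i=0}^la_i\}$, so that $b_0=a_0$. Then $a_l\le(1+\eta)b_{l-1}+\kappa$ and $\eta\sum_{i=0}^la_i\le b_{l-1}+\eta a_l$. Hence $b_l\le(1+2\eta)b_{l-1}+\kappa$, and the claim follows by induction. □

Define positive numbers by
$$s_{T+1}=T^{-1/2}e^{-2\eta T},\qquad s_{l-1}=s_l+\eta^2\sum_{i=l}^Ts_i\quad(l=T+1,\dots,1),$$
and put $\lambda=\eta^2\sum_{i=1}^Ts_i$. Then $s_T=s_{T+1}$ and
$$s_{l-1}-s_l+\eta^2\sum_{i=1}^{l-1}s_i=\lambda\qquad(1\le l\le T+1).\tag{9}$$
Lemma 10, applied to $a_l=s_{T-l}$ with $\kappa=0$, shows that every $s_l$ is at most $T^{-1/2}$.

Let $v_1,\dots,v_T\in\mathbb R^n$ be orthonormal. Write $y_l(x)=\langle v_l,x\rangle$ for $1\le l\le T$, and set $y_0\equiv s_0$ and $y_{T+1}\equiv0$. Define
$$h_l(x)=y_{l-1}(x)-y_l(x)+\eta^2\sum_{i=1}^{l-1}y_i(x)\qquad(1\le l\le T+1).$$
The links are $h_1,\dots,h_T$. The function $h_{T+1}$ is used only in the analysis.

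Put $\tilde x=(x,\varepsilon/\eta)\in\mathbb R^{n+1}$, and identify $v_l$ with $(v_l,0)$. For $0\le k\le T$, define
$$W_k(x)=\max\{\langle u,\tilde x\rangle:\ u\in\mathbb R^{n+1},\ \|u\|\le\eta,\ \langle u,v_l\rangle\le\eta^2\ \ (1\le l\le k)\}.$$
The wall is $W_T$. All the functions $h_l$ and $W_k$ are convex and 2-Lipschitz.

Let $\rho_k(x)\ge\varepsilon/\eta$ be the norm of the component of $\tilde x$ orthogonal to $v_1,\dots,v_k$. We call $x$ *$k$-typical* if
$$|y_l(x)|\le\tfrac\eta4\rho_k(x)\qquad(k<l\le T).$$

**Lemma 11.** *If $x$ is $k$-typical, then $W_T(x)=W_k(x)$, and $h_l(x)\le W_k(x)$ for $k+2\le l\le T+1$.*

*Proof.* Let $\hat u$ be the unit vector along the component of $\tilde x$ orthogonal to $v_1,\dots,v_k$. In a maximizer $u$ defining $W_k(x)$, we may rotate the part orthogonal to these vectors to the direction $\hat u$. This preserves feasibility and does not decrease the objective. Then, for $k<l\le T$,
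$$\langle u,v_l\rangle\le\eta|y_l(x)|/\rho_k(x)\le\eta^2.$$
Thus $u$ is feasible for $W_T(x)$. Since $W_T\le W_k$, the two values agree.

The vector $\eta^2\sum_{i=1}^kv_i+\frac34\eta\hat u$ has squared norm at most $(\frac18+\frac9{16})\eta^2$, so it is feasible for $W_k(x)$. Hence
$$W_k(x)\ge\eta^2\sum_{i=1}^ky_i(x)+\tfrac34\eta\rho_k(x).$$
For $l\ge k+2$, typicality gives
$$h_l(x)\le\eta^2\sum_{i=1}^ky_i(x)+(2+\eta^2T)\tfrac\eta4\rho_k(x).$$
Since $2+\eta^2T\le3$, the second claim follows. □

Choose distinct indices $J_1,\dots,J_T\in\{1,\dots,q-1\}$. For $j<q$, let
$$\varphi_j=\begin{cases}\max\{W_T,h_l\},&j=J_l,\\ W_T,&j\notin\{J_1,\dots,J_T\}.\end{cases}$$
Put $\delta=\varepsilon/32$, and fix a $C^\infty$ probability density $\omega$ supported in the ball of radius $\delta$ about the origin. The components are
$$f_j=\tfrac12\,\varphi_j*\omega\quad(j<q),\qquad f_q\equiv\tfrac12(\lambda+\varepsilon)+\delta.\tag{10}$$
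They are convex, 1-Lipschitz and $C^\infty$, and $|2f_j-\varphi_j|\le2\delta$ for $j<q$.

**Lemma 12.** *Problem (10) satisfies Assumption 2. If $k<T$, no $k$-typical point is an $\varepsilon$-solution.*

*Proof.* Let $x^*=\sum_{l=1}^Ts_lv_l\in B$. By (9), $h_l(x^*)=\lambda$ for $l\le T$. The definition of the wall gives $W_T(x^*)\le\lambda+\varepsilon$. Hence $f_j(x^*)\le f_q$ for all $j$, so $x^*$ is a minimizer and $F^*=f_q$.

Suppose that $x$ is a $k$-typical $\varepsilon$-solution with $k<T$. For $j<q$,
$$\varphi_j(x)\le2F^*+2\varepsilon+2\delta\le\lambda+4\varepsilon.$$
Thus $W_T(x)$ and $h_1(x),\dots,h_T(x)$ are at most $\lambda+4\varepsilon$. By Lemma 11, so is $h_{T+1}(x)$.

Put $a_l=s_l-y_l(x)$. Then $a_0=0$ and $a_{T+1}=s_{T+1}$, and subtracting (9) gives
$$a_l\le a_{l-1}+\eta^2\sum_{i=0}^{l-1}a_i+4\varepsilon\qquad(1\le l\le T+1).$$
By Lemma 10,
$$T^{-1/2}e^{-2\eta T}\le4\varepsilon(T+1)e^{2\eta(T+1)}\le8\varepsilon Te^{4\eta T}.$$
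This means $\varepsilon^{-2/3}\le4Te^{4\eta T}$, which contradicts (8). □

**Theorem 3.** *For $q\ge n\ge2$ and $0<\varepsilon\le1/2$,*
$$N(q,n,\varepsilon)\ge\frac q{1280}\,\Psi\Big(\frac n{1024\ln q},\varepsilon\Big).$$
*The bound holds even if all components are $C^\infty$ and each evaluation returns derivatives of all orders.*

*Proof.* First let $T\ge1$. Choose $(v_l)$ uniformly among orthonormal frames and, independently, $(J_l)$ uniformly among sequences of distinct indices in $\{1,\dots,q-1\}$. Consider a method with at most $N\le qT/80$ evaluations, and fix its internal random choices.

*An auxiliary run.* Start at stage $k=0$. On a request $(j,x)$, first increase $k$ by one if $k<T$ and $j=J_{k+1}$. Then answer according to (10), with $\varphi_j$ replaced by
$$\varphi_j^k=\begin{cases}\max\{W_k,h_l\},&j=J_l\text{ with }l\le k,\\ W_k,&\text{otherwise.}\end{cases}$$
The answers up to stage $k$ involve only the vectors $v_1,\dots,v_k$.

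*The run seldom reaches stage $T$.* Condition on the frame, on $J_1,\dots,J_k$, and on reaching stage $k<T$. Then $J_{k+1}$ is uniform on $q-1-k\ge q/2$ indices. Until it is requested, the method follows a sequence of requests that does not depend on it. Hence the stage ends within $q/40$ requests with probability at most $1/20$. Call such a stage *short*.

The expected number of short stages is at most $T/20$. Reaching stage $T$ within $qT/80$ requests requires at least $T/2$ of them. By Markov's inequality, this has probability at most $1/10$.

*The points of the run are typical.* Consider a given request, or the output. Let $x$ be its point and $k$ the stage after any update. The event that this stage equals $k$, and the point $x$ on that event, are determined by $(J_l)$ and $v_1,\dots,v_k$. Given these, each $v_l$ with $l>k$ is uniform on the unit sphere of a space of dimension at least $n/2$. The spherical cap bound ([21, Lemma 2.2]) gives
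$$\mathbb P\big(|y_l(x)|>\tfrac\eta8\rho_k(x)\big)\le2e^{-n\eta^2/256}=2q^{-4}.$$
There are at most $(N+1)T\le q^3$ pairs of a point and an index. Hence, with probability at least $9/10$, all of them satisfy $|y_l(x)|\le\frac\eta8\rho_k(x)$.

On this event, let $\|x'-x\|\le2\delta$. Since $\rho_k$ is 1-Lipschitz and $4\delta=\varepsilon/8\le\frac\eta8\rho_k(x')$,
$$|y_l(x')|\le\tfrac\eta8\rho_k(x')+4\delta\le\tfrac\eta4\rho_k(x')\qquad(k<l\le T).$$
Thus every such $x'$ is $k$-typical.

*Comparison with the true run.* After the stage update, a requested index is not $J_{k+1}$, because the $J_l$ are distinct. On the event above, Lemma 11 therefore gives $\varphi_j=\varphi_j^k$ within distance $2\delta$ of the requested point. The auxiliary and true components agree near that point, so by induction the two runs coincide.

Hence, with probability at least $4/5$, the true output is $k$-typical for some $k<T$. By Lemma 12, it is not an $\varepsilon$-solution. Averaging over the internal choices, we find a problem on which the method succeeds with probability at most $1/5$. Since $T\ge\Psi(\nu,\varepsilon)/16$, the bound follows.

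If $T=0$, then $\Psi(\nu,\varepsilon)<8$, and it suffices to show that $q/4$ evaluations are too few. Let one uniformly chosen component be $1\pm x_1$, with a random sign, and let the others be zero. No point is an $\varepsilon$-solution for both signs. The special component is requested with probability at most $1/4$, so the success probability is at most $\frac14+\frac34\cdot\frac12<\frac23$. □

**Corollary 1.** *For the class defined by Assumptions 1 and 2, if $q\ge(nL)^C$, then*
$$\frac c{\ln q}\;q\,\Psi(n,\varepsilon)\ \le\ N(q,n,\varepsilon)\ \le\ C\ln^2n\;\,q\,\Psi(n,\varepsilon).$$
*If also $\varepsilon^{-2/3}\le\sqrt{n/\ln q}$, then $N(q,n,\varepsilon)=\Theta(q\varepsilon^{-2/3})$, with no logarithmic factors.*

*Proof.* The lower bound follows from Theorem 3 and $\Psi(\nu,\varepsilon)\ge(\nu/n)\Psi(n,\varepsilon)$.

For the upper bound, the additive term in Theorem 2 is at most $q$. Put $u=\varepsilon^{-2/3}/\sqrt n$. If $u\le1$, then $\varepsilon^{-2/3}=O(\sqrt n\ln(1+u))$. If $u>1$, then $L=\ln(n^{7/4}u^{3/2})=O(\ln n\cdot\ln(1+u))$. In both cases, Theorem 2 gives the claim.

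Under the last hypothesis, $\varepsilon^{-2/3}\le32\sqrt\nu$, so $\Psi(\nu,\varepsilon)\ge c\,\varepsilon^{-2/3}$. Theorems 2 and 3 then match. □

## 5. Conclusion

Under Assumptions 1 and 2, and for $q\ge(nL)^C$, the necessary number of evaluations per component has three regimes. Up to logarithmic factors in $q$ and $n$, it grows as $\varepsilon^{-2/3}$ until it reaches $\sqrt n$, then as $\sqrt n\ln(1/\varepsilon)$, and finally stops growing at $n$. Active set methods attain all three rates while requesting a number of subgradients that is bounded independently of $q$. Hessians and higher derivatives cannot improve these rates by more than logarithmic factors.

The results concern evaluation counts. The polynomial $(nL)^C$ has high degree, and no claim is made about practical running time. The logarithmic gaps, the complexity for smaller $q$, and the deterministic case are not settled here.

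## Appendix

Both methods below use the reference set of Section 2, and Assumptions 1 and 2 are in force. The first adapts the ball acceleration of [7], with bounds updated as in accelerated level methods ([22]). The second is Clarkson's method [5] with inexact subproblems.

**Proposition A.1.** *If $\varepsilon^{-2/3}\le n$, an $\varepsilon$-solution can be found with probability at least $0.99$ using $O(q\varepsilon^{-2/3})+(nL)^C$ evaluations.*

*Proof.* We maintain $\bar x,\ell,U$ with $\ell\le F^*$ and $F(\bar x)\le\ell+U$, starting from $\bar x=0$, $\ell=F(0)-1$ and $U=1$. Each phase replaces $U$ by $3U/4$, and we stop when $U\le\varepsilon$.

In a phase, put
$$r=U/16,\qquad a=r^{2/3},\qquad G=\max\{F,\ F_S+2r\}-\ell.$$
Then $G$ is convex and $F-\ell\le G\le F-\ell+U/8$. If $\|u-y\|\le r$ and $j\notin V(y)$, then $f_j(u)\le F_S(y)+r\le F_S(u)+2r$. Thus, after a sweep and a reference call at $y$, we can evaluate $G$ on this ball using only $V(y)$ and reference calls.

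Start with $x=\bar x$ and $v=0$, and evaluate $G(x)$ by a sweep and a reference call. While $G(x)>3U/4$, repeat the following steps.

1. Sweep at $y=(1-a)x+av$, and put $g(u)=G((1-a)x+au)$.
2. By Lemma 4, find $u'$ that minimizes $g$ on $\{\|u-v\|\le\sqrt a\}$ to accuracy $a^2U/16$. This uses $G$ only within distance $a^{3/2}=r$ of $y$.
3. If $g(u')\le G(x)-aU/4$, replace $x$ by $(1-a)x+au'$. Otherwise, make a *null step* by replacing $v$ with $u'$.

If the loop ends, set $\bar x=x$. If instead more than $2/a$ null steps occur, end the phase, keep $\bar x$, and increase $\ell$ by $U/4$.

To justify the last rule, suppose that $F^*\le\ell+U/4$. Then $G(x^*)\le3U/8$, and convexity gives $g(x^*)\le G(x)-3aU/8$. At a null step, therefore, $g(u')-g(x^*)>aU/8$. The point $u''=u'+\frac a2(x^*-u')$ satisfies $g(u'')<g(u')-a^2U/16$, so it lies outside the ball. Hence
$$a<\|u''-v\|^2\le\big(1-\tfrac a2\big)a+\tfrac a2\|x^*-v\|^2-\tfrac a2\big(1-\tfrac a2\big)\|x^*-u'\|^2 .$$
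It follows that $(1-\frac a2)\|x^*-u'\|^2<\|x^*-v\|^2-a$. When $\|x^*-v\|\le1$, this implies
$$\|x^*-u'\|^2<\|x^*-v\|^2-\tfrac a2.$$
Since $v=0$ initially, at most $2/a$ null steps can occur. This justifies the rule.

As $G(\bar x)\le9U/8$, there are $O(1/a)$ other steps. A phase therefore takes $O(U^{-2/3})$ sweeps, and all phases together take $O(\varepsilon^{-2/3})$. Lemma 5 and (2) apply with $b=O(\varepsilon^{-2/3}n^2L)=(nL)^{O(1)}$. □

**Proposition A.2.** *An $\varepsilon$-solution can be found with probability at least $0.99$ using $O(qn)+(nL)^C$ evaluations.*

*Proof.* Put $P_A(x)=F_A(x)+\frac\varepsilon2\|x\|^2$. Starting with $A=\varnothing$, perform $n+2$ rounds. In each round, use Lemma 4 to find $x\in B$ that minimizes $P_{S\cup A}$ on $B$ to accuracy $\varepsilon^3/8$. Then make a sweep and a reference call at $x$, and add $V(x)$ to $A$. Return the swept point with the least value of $F$.

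Let $x^\circ$ minimize $P_Q$ on $B$, so that $F(x^\circ)\le F^*+\varepsilon/2$. By the optimality conditions and Carathéodory's theorem, there is a set $J$ of at most $n+1$ indices such that $x^\circ$ minimizes $P_J$ on $B$ and $P_J(x^\circ)=P_Q(x^\circ)$.

In some round, no new element of $J$ enters $A$. In that round,
$$P_J(x)\le P_{S\cup A}(x)\le P_Q(x^\circ)+\varepsilon^3/8=P_J(x^\circ)+\varepsilon^3/8.$$
Strong convexity gives $\|x-x^\circ\|\le\varepsilon/2$, so $x$ is an $\varepsilon$-solution. Lemma 5 and (2) apply with $b=O(n^3L)$. □
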